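# Robust Sparse Regression with Bounded Covariates: Spurious Minima and a Statistical-Query Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $s$-sparse linear regression with independent symmetric noise when the covariates are bounded and isotropic but need not be sub-Gaussian. The landscape theorem of Zheng and Xue (2025) is stated in this generality, for bounded regression functions and $n\gtrsim s\log p$. We show that it fails for every loss and noise law that it allows. For Gaussian noise and a penalty of order $\sqrt{\log p/n}$, the worst-case sample size beyond which all stationary points are accurate is of order $s^3\log p$ for the Cauchy loss and $e^{\Theta(s)}\log p$ for Tukey's loss.

We then ask what other estimators can achieve when $n\gtrsim s\log^4p$ and the noise has a Student-type density with tail index $\alpha<2$. An exhaustive-search estimator has error $O(\sqrt{s\log p/n})$, with no bound on the regression function. Now let $B$ be a bound on that function, with $p\ge s^3$ and $n\ll s^2$. Every statistical-query algorithm with polynomially many queries has worst-case error at least of order
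$$\sqrt{s/n}\,\min\{B,(s^2/n)^{1/\alpha}\}^{1-\alpha/2},$$
truncated at a constant. A convex program attains this rate up to logarithmic factors. For Cauchy noise and $B=\infty$, consistent estimation is thus possible with about $s$ observations, while such algorithms need about $s^{3/2}$.

## 1 Introduction

Confidence intervals for high-dimensional regression coefficients are usually built on an initial estimator with error of order $\sqrt{s\log p/n}$. One example is the recursive online-score method of Shi et al. (2021). Zheng and Xue (2025) adapt it to contaminated and heavy-tailed errors. Their initial estimator is a stationary point of an $\ell_1$-penalized nonconvex loss.

Much is known about such estimators for sub-Gaussian covariates. Loh (2017) and Elsener and van de Geer (2018) bound the error of stationary points near the truth. Mei et al. (2018) control all stationary points in a ball once $n\gtrsim s\log p$. Montanari and Saeed (2026) study the disappearance of spurious minima under Gaussian designs. For the Huber loss, d'Orsi et al. (2021) obtain the usual rate without any moments of the noise. They require the design to be well spread, meaning that no small set of rows carries most of the norm of a nearly sparse combination of columns.

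Theorem 1 of Zheng and Xue (2025) asks less of the design. It requires bounded entries, a bounded regression function and a covariance matrix bounded below. These conditions are attractive for binary covariates. For least squares with light-tailed noise, bounded isotropic designs cost only logarithmic factors in the sample size (Rudelson and Vershynin, 2008). It is natural to expect the same of robust regression.

The following case of our results shows that this expectation is wrong. Let there be $p=s^3$ uncorrelated covariates with values $\pm1$, let the noise be standard Cauchy, and take $n\asymp s^{5/4}$. Every $s$-sparse coefficient vector in the unit ball can be estimated with error $O(s^{-1/8}\sqrt{\log s})$. Yet a statistical-query algorithm needs $p^{\Omega(\log s)}$ queries to guarantee an error below $1/4$. The reason is that a fraction of about $1/s$ of the rows can carry the entire signal, and the responses in those rows resemble ordinary outliers.

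Earlier barriers in sparse regression have other causes. The bad local minima of Zhang et al. (2017) and the computational gaps of Buhai et al. (2024) and Kelner et al. (2024) use ill-conditioned designs. Brennan and Bresler (2020) use corruptions that depend on the covariates. For independent noise, Diakonikolas et al. (2025) prove a statistical-query bound under a Gaussian design, driven by a small fraction of inliers. Chen and d'Orsi (2022) construct poorly spread fixed designs on which no estimator is consistent. In our setting the covariance is the identity, the noise law is fixed and known, and accurate estimation is possible. To our knowledge, no computational gap has been established under these conditions.

We observe $n$ independent copies of $(X,Y)$ from the model
$$Y=X^T\beta_0+\varepsilon,\qquad \beta_0\in\mathbb R^p,\quad\|\beta_0\|_0\le s, \tag{1}$$
where $\varepsilon$ is symmetric and independent of $X$. We make two contributions.

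First, we give a counterexample to Theorem 1(a) of Zheng and Xue (2025). We also prove a converse for finite-variance noise and standard losses (Theorem 1). The example is not uniformly sub-Gaussian. It therefore does not contradict Mei et al. (2018), or Theorem 2 of Zheng and Xue, which adds that assumption.

Second, we determine how far the bound on the regression function can be relaxed. With unlimited computation it can be dropped (Theorem 2). For Student-type noise of infinite variance, a convex program pays a polynomial price for relaxing it (Theorem 3). Up to logarithms, statistical-query algorithms must pay the same price (Theorem 4). This lower bound is unconditional, but it concerns a restricted class of algorithms and not all polynomial-time ones.

Section 2.1 treats the landscape, Section 2.2 the two estimators, and Section 2.3 the computational lower bound. Section 3 evaluates the results for standard losses and noise laws, and Section 4 concludes. All proofs are in the appendix.

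## 2 Methodology

We write $\mathbf X$ for the matrix with rows $X_i^T$, $a_S$ for the restriction of a vector to a set $S$, and $1_S$ for the indicator vector of $S$. The set $S_0$ has size $s$ and contains the support of $\beta_0$. Throughout, $s\le n\le p$. "With high probability" means with probability tending to one as $n\to\infty$. The letters $c,C$ denote positive constants that may change between lines. They never depend on $n,p,s$ or on the bound $B$ below.

**Assumption 1.**

(a) $\|X\|_\infty\le M$ almost surely for a constant $M\ge1$, and $\mathrm E[XX^T]=I_p$.

(b) $|X^T\beta_0|\le B$ almost surely, where $B\in[1,\infty]$ may depend on $n$.

For isotropic designs, conditions (c) and (d) in Assumption 1 of Zheng and Xue (2025), together with their bound on $\|\beta_0\|_2$, give our Assumption 1 with constant $B$. The choice $B=\infty$ removes condition (b).

### 2.1 Landscape analysis

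Fix $r>0$ and consider the program
$$\min_{\|\beta\|_2\le r}\ \widehat R_n(\beta)+\lambda\|\beta\|_1,\qquad \widehat R_n(\beta)=\frac1n\sum_{i=1}^n\ell(Y_i-X_i^T\beta). \tag{2}$$
A feasible $\beta$ is stationary if there is $z\in\partial\|\beta\|_1$ with $\langle\nabla\widehat R_n(\beta)+\lambda z,\beta'-\beta\rangle\ge0$ for all feasible $\beta'$.

**Assumption 2.**

(a) The score $\psi=\ell'$ is odd and is nonnegative on $[0,\infty)$. The functions $\psi$, $\psi'$ and $x\psi(x)$ are bounded.

(b) The function $h(z)=\mathrm E\psi(z+\varepsilon)$ is positive for $z>0$, and $h'(0)>0$.

Both conditions follow from the loss and noise conditions of Zheng and Xue (2025). By dominated convergence, $h(z)\to0$ as $z\to\infty$. The speed of this decay governs the landscape, through the quantities
$$h_s^+=\sup_{z\ge r\sqrt s/24}h(z),\qquad h_s^-=\min_{1\le z\le 1+6Mr\sqrt s}h(z).$$

**Theorem 1.** *Under Assumption 2, there are constants $c,C$, depending only on $\ell$, $r$, $M$ and the noise law, for which the following hold.*

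*(a) Let $s\ge256$ be a power of $4$. There are a centered design $X\in\{\pm1\}^p$ with identity covariance and an $s$-sparse $\beta_0$, with $\|\beta_0\|_2\le r/2$ and $|X^T\beta_0|\le15\|\beta_0\|_2$, that have the following property. If*
$$C\Big(\sqrt{\frac{\log p}{n}}+\frac{h_s^+}{s}\Big)\le\lambda\le\frac cs,$$
*then with probability at least $1-1/p$, program (2) has an interior local minimizer $\check\beta$ with $\|\check\beta-\beta_0\|_2\ge r/24$.*

*(b) Suppose that Assumption 1(a) holds, $\|\beta_0\|_2\le r/2$, $\mathrm E\varepsilon^2<\infty$, and $x\psi'(x)$ is bounded. If*
$$C\sqrt{\frac{\log p}{n}}\le\lambda\le\frac{c\,h_s^-}{s},$$
*then with high probability every stationary point satisfies $\|\check\beta-\beta_0\|_2\le C\lambda\sqrt s$.*

The design in (a) satisfies the conditions of Zheng and Xue (2025) with constants that do not depend on $s$. Take $n=p=s^3$ and $\lambda=c/s$, and let $s\to\infty$. Their Theorem 1(a) would place every stationary point within $O(s^{-1/2})$ of $\beta_0$. Since $h_s^+\to0$, part (a) gives one at a fixed distance. This happens for every loss and noise law in their class.

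Now let $\lambda$ be a large fixed multiple of $\sqrt{\log p/n}$. Spurious minimizers occur for
$$s^2\log p\ \lesssim\ n\ \lesssim\ \frac{s^2\log p}{(h_s^+)^2}.$$
Under the conditions of (b), they are absent for $n\gtrsim s^2\log p/(h_s^-)^2$. Section 3 compares the two bounds for specific losses.

### 2.2 Estimation

We now leave program (2) and consider arbitrary estimators.

**Assumption 3.**

(a) $\Pr(|\varepsilon|<t)\ge c_0t$ for $0\le t\le1$, where $c_0>0$.

(b) $\mathrm E\min(\varepsilon^2,t^2)\le Kt^{2-\alpha}$ for $t\ge1$, where $\alpha\in(0,2]$.

(c) For some $\alpha\in(0,2)$, the noise has a symmetric density $f$ with
$$K^{-1}(1+|x|)^{-1-\alpha}\le f(x)\le K(1+|x|)^{-1-\alpha}.$$

Condition (a) places no restriction on the tails. Condition (b) with $\alpha=2$ means finite variance. Condition (c) implies (a) and (b), with other constants. It holds for Student's law with $\alpha$ degrees of freedom, and it is used only for the lower bound.

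#### 2.2.1 A multiscale sign estimator

For $\theta\ge0$ and $1\le k\le2s$, define
$$Q_\theta(x)=\operatorname{sign}(x)\frac{\lfloor n\min\{1,(|x|-\theta)_+\}\rfloor}{n},\qquad
\mathcal W_k=\big\{(Q_\theta(X_i^Ta))_{i\le n}:\ \theta\ge0,\ \|a\|_0\le k\big\}.$$
Let $\widehat\beta^{\rm sign}$ be any $s$-sparse vector $\beta$ that satisfies
$$\Big|\sum_{i=1}^n w_i\operatorname{sign}(Y_i-X_i^T\beta)\Big|\le4\|w\|_2\sqrt{k\log p}\qquad\text{for all }k\le2s,\ w\in\mathcal W_k. \tag{3}$$
If there is none, set it to zero.

**Theorem 2.** *Under Assumptions 1(a) and 3(a), there is a constant $C$, depending only on $M$ and $c_0$, such that for $n\ge Cs\log^4p$, with high probability,*
$$\|\widehat\beta^{\rm sign}-\beta_0\|_2\le C\sqrt{s\log p/n}.$$

The usual rate is thus available without moments, a bound on the regression function, or a well-spread design. As with the Dantzig selector (Candès and Tao, 2007), we ask the residuals to be nearly uncorrelated with a dictionary. The threshold in (3) depends on the complexity of the test vector. This matters because an error concentrated on few rows can be detected by a test vector built from few columns. We show this by applying Maurey's sampling argument at each scale, as in the analysis of subsampled Fourier matrices (Haviv and Regev, 2016). Solving (3) directly requires an exhaustive search.

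#### 2.2.2 Computational guarantee

For $N>0$, define
$$\tau(N)=\min\big\{B,\ \max(1,s^2/N)^{1/\alpha}\big\},\qquad \mathcal R(N)=\sqrt{s/N}\ \tau(N)^{1-\alpha/2}.$$
Let $H_\tau$ be the Huber loss, whose derivative is $\psi_\tau(x)=\operatorname{sign}(x)\min(|x|,\tau)$. Let $\widehat\beta^{\rm H}$ solve the convex program
$$\min_{\|\mathbf X\beta\|_\infty\le B}\ \frac1n\sum_{i=1}^nH_\tau(Y_i-X_i^T\beta)+\lambda\|\beta\|_1. \tag{4}$$

**Theorem 3.** *Under Assumptions 1, 3(a) and 3(b), there are constants $C,C_1,C_2$, depending only on $M,c_0,K,\alpha$, with the following property. Take $\tau=C_1\tau(n/\log p)$ and $\lambda=C_2\sqrt{\tau^{2-\alpha}\log p/n}$. If $n\ge Cs\log^4p$, then with high probability*
$$\|\widehat\beta^{\rm H}-\beta_0\|_2\le C\,\mathcal R(n/\log p).$$

The proof is the standard localization argument for the Huber loss (see Sun et al., 2020), with a threshold suited to this design class. If $B$ is constant or the variance is finite, the rate is $\sqrt{s\log p/n}$. Under these assumptions, (4) can therefore replace (2). If $B$ grows and $\alpha<2$, the bound is polynomially worse for $n\ll s^2$. We show next that this loss is not specific to the Huber estimator.

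### 2.3 Computational lower bound

A statistical-query algorithm accesses the law $P$ of $(X,Y)$ through the oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017). It submits measurable functions $\phi$ with values in $[0,1]$. With $v=\mathrm E_P\phi$, the oracle may return any number within
$$\max\big\{1/n,\ \sqrt{v(1-v)/n}\big\}$$
of $v$. This models the accuracy of an average of $n$ observations. Queries may be adaptive and randomized, and computation between queries is unrestricted.

**Theorem 4.** *Let $f$ satisfy Assumption 3(c). There is a constant $C_0\ge6$, depending only on $\alpha$ and $K$, with the following property. Let $s$ be even, $p\ge s^3$, $n\ge s$ and $B\in[1,\infty]$. Let $m\ge1$ be an integer such that*
$$N:=C_02^mn\le s^2.$$
*Then there are models $P_S$ of the form (1), indexed by the $s$-subsets of $\{1,\dots,p\}$, for which (a) and (b) below hold. Each has noise density $f$, a coefficient vector $\beta_S$ with $\|\beta_S\|_2\le1$, and satisfies Assumption 1 with $M=1$.*

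*(a) For every algorithm that makes at most $p^{m/3}$ queries, there are a set $S$ and a $\mathrm{VSTAT}(n)$ oracle for $P_S$ such that, with probability at least $1-3/s$, the output satisfies*
$$\|\widehat\beta-\beta_S\|_2\ge\tfrac14\min\{1,\mathcal R(N)\}.$$

*(b) Let $\bar P$ be the average of the laws $P_S^{\otimes n}$. There is a law $P_0$, under which $X$ and $Y$ are independent, such that*
$$|\mathrm E_{\bar P}F-\mathrm E_{P_0^{\otimes n}}F|\le2p^{-1/24}\,\big(\operatorname{Var}_{P_0^{\otimes n}}F\big)^{1/2}$$
*whenever $F$ is a sum of square-integrable functions that each depend on at most $\frac14\log_2p$ observations.*

A polynomial number of queries corresponds to fixed $m$. Whenever $\mathcal R(n)\le1$, part (a) then matches Theorem 3 up to a power of $\log p$. Improving on that rate by a power of $s$ requires $p^{\Omega(\log s)}$ queries.

Part (b) is a bound for detection, in the samplewise-degree form of Brennan et al. (2021). It covers statistics that compare several rows, which a single query cannot do.

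The construction mixes two kinds of rows. Most rows are orthogonal to $\beta_S$. This is a Boolean version of the negative spike used by Buhai et al. (2024) and Kelner et al. (2024). The remaining rows have aligned entries on $S$, as in the planted biclique problem of Feldman et al. (2017), whose averaging argument we use. The new point is that the mixture can have exactly identity covariance while the tail of a fixed noise law hides the aligned rows.

## 3 Examples

### 3.1 Gaussian and contaminated noise

Take $\lambda$ to be a large fixed multiple of $\sqrt{\log p/n}$, and let the noise be a finite mixture of centered normal laws. Since $f$ is symmetric and strictly decreasing on $[0,\infty)$, the formula
$$h(z)=\int_0^\infty\psi(x)\{f(z-x)-f(z+x)\}\,dx$$
verifies Assumption 2(b). For the Cauchy score $\psi(x)=x/(1+x^2)$ we have $zh(z)\to1$. Tukey's score has compact support, so $\log(1/h(z))\asymp z^2$. Theorem 1 gives the following ranges for large $s$.

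| Loss | A spurious minimizer exists for some design | All stationary points are accurate |
|---|---|---|
| Cauchy | $Cs^2\log p\le n\le cs^3\log p$ | $n\ge Cs^3\log p$ |
| Tukey | $Cs^2\log p\le n\le e^{cs}\log p$ | $n\ge e^{Cs}\log p$ |

### 3.2 Heavy-tailed noise

Take $p=s^3$, $B=\infty$ and $s\log^4s\ll n\ll s^2$, with $\|\beta_0\|_2\le1$. The table omits logarithmic factors. For the two infinite-variance rows, the last column is the lower bound of Theorem 4. It is attained by (4), followed by projection onto the unit ball.

| Noise | Exhaustive search | Convex program |
|---|---|---|
| Student, more than 2 degrees of freedom | $\sqrt{s/n}$ | $\sqrt{s/n}$ |
| Student, $\alpha<2$ degrees of freedom | $\sqrt{s/n}$ | $\min\{1,\ s^{-1/2}(s^2/n)^{1/\alpha}\}$ |
| Cauchy | $\sqrt{s/n}$ | $\min\{1,\ s^{3/2}/n\}$ |

With polynomially many queries, consistency therefore requires $n\gg s^{2-\alpha/2}$. The exponent runs from $1$ to $2$ as the tails become heavier.

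## 4 Conclusion

Boundedness of the covariates cannot replace sub-Gaussianity in the landscape analysis of redescending losses. Even with Gaussian noise, the required sample size can be exponential in the sparsity. When the regression function is bounded by a constant, a convex program restores the usual rate. When that bound grows and the noise has Student-type tails of infinite variance, the usual rate remains attainable, but statistical-query algorithms lose a polynomial factor for $n\ll s^2$. It remains open to derive this barrier by reduction from a standard hardness assumption, and to determine the logarithmic factors.

## Appendix

### A. Two standard lemmas

**Lemma 1.** *Let $\|X\|_\infty\le M$, and let $\phi_i(t)=\phi(t;X_i,\varepsilon_i)$ satisfy $|\phi_i(t)|\le L|t|$. Suppose $\phi_i$ is $L_i$-Lipschitz, with $\mathrm EL_i^2\le L^2$. For each $R>0$, with probability at least $1-1/p$,*
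$$\sup_{\|a\|_1\le R}\Big|\frac1n\sum_i\phi_i(X_i^Ta)-\mathrm E\phi_1(X_1^Ta)\Big|\le CLMR\sqrt{\frac{\log p}n}.$$

*Proof.* Let $\sigma_i$ be independent random signs. Symmetrization and the contraction inequality, applied to $t\mapsto\phi_i(t/L_i)$, bound the expected supremum by
$$4R\,\mathrm E\Big\|\frac1n\sum_i\sigma_iL_iX_i\Big\|_\infty\le CLMR\sqrt{\log p/n}.$$
Each summand is bounded by $LMR$, so the bounded differences inequality completes the proof. ∎

**Lemma 2.** *Under Assumption 1(a), take $n'\ge CM^2s\log^4p$ independent rows. With probability at least $1-p^{-\log^3p}$,*
$$\tfrac34\|a\|_2^2\le\frac1{n'}\sum_{i\le n'}(X_i^Ta)^2\le\tfrac54\|a\|_2^2\qquad\text{whenever }\|a\|_0\le65s.$$
*On this event, the middle term is at least $\|a\|_2^2/16$ whenever $\|a_{S_0^c}\|_1\le3\|a_{S_0}\|_1$.*

*Proof.* The first statement is the restricted isometry theorem for bounded orthonormal systems (Foucart and Rauhut, 2013, Theorem 12.31).

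For the second, split $S_0^c$ into blocks $G_1,G_2,\dots$ of size $64s$, in decreasing order of $|a_j|$. Then
$$\sum_{j\ge2}\|a_{G_j}\|_2\le\frac{\|a_{S_0^c}\|_1}{8\sqrt s}\le\frac38\|a_{S_0}\|_2.$$
So the square root of the middle term is at least $(\sqrt{3/4}-\frac38\sqrt{5/4})\|a_{S_0\cup G_1}\|_2$, while $\|a\|_2\le\frac{11}8\|a_{S_0\cup G_1}\|_2$. The ratio exceeds $1/4$. ∎

### B. Proof of Theorem 1

#### Part (a)

*Step 1: the design.* Let $\mathbb F$ be the field with $\sqrt s$ elements, which has characteristic two. Identify $S_0$ with $\mathbb F^2$. Let $\chi$ be uniform on the $s$ characters of the additive group $\mathbb F^2$, and let $\sigma$ be an independent random sign. Put $X_j=\sigma\chi(j)$ for $j\in S_0$. The other coordinates are independent random signs.

By orthogonality of characters, $X$ is centered and isotropic. Let $\mathcal E$ be the event that $\chi$ is trivial, which has probability $1/s$. Then $X^T1_{S_0}=\sigma s$ on $\mathcal E$, and $X^T1_{S_0}=0$ otherwise.

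*Step 2: the coefficients.* We use a classical family of bent functions (see Nyberg, 1991). Choose a surjective $\mathbb F_2$-linear map $\Lambda:\mathbb F\to\mathbb F_2^4$. For nonzero $e\in\mathbb F_2^4$, put $g_e(x,y)=(-1)^{e\cdot\Lambda(xy)}$. Given additive characters $\chi_1,\chi_2$ of $\mathbb F$, there is exactly one $x$ for which the character $y\mapsto g_e(x,y)\chi_2(y)$ is trivial. Hence
$$\Big|\sum_{x,y}g_e(x,y)\chi_1(x)\chi_2(y)\Big|=\sqrt s. \tag{5}$$

Let $U=\{(x,y):\Lambda(xy)=0\}$, so that $16\cdot1_U=1_{S_0}+\sum_{e\ne0}g_e$. By (5), $16|U|\le s+15\sqrt s$, and so $|U|\le s/8$. With $\kappa=r/12$, define
$$\beta_0=\frac{\kappa}{\sqrt s}(1_{S_0}-16\cdot1_U),\qquad\beta_1=-\frac{16\kappa}{\sqrt s}1_U.$$
Then $\kappa^2\le\|\beta_0\|_2^2\le29\kappa^2$ and $\|\beta_1\|_2^2\le32\kappa^2$, so both norms are below $r/2$. By (5), $|X^T\beta_0|\le15\kappa\le15\|\beta_0\|_2$. Finally,
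$$\|\beta_0-\beta_1\|_2=\kappa,\qquad X^T(\beta_0-\beta_1)=\sigma\kappa\sqrt s\,1_{\mathcal E}.$$

*Step 3: a barrier around $\beta_1$.* The function $G(z)=\mathrm E\{\ell(\varepsilon+z)-\ell(\varepsilon)\}$ is even, with $G'=h$. Choose a constant $\zeta\in(0,\kappa/2]$ such that $G(z)\ge h'(0)z^2/4$ for $|z|\le\zeta$.

Let $\|a\|_1=\zeta$, so that $|X^Ta|\le\zeta$. Put
$$V(a)=\mathrm E[(X^Ta)^21_{\mathcal E^c}]\ \ge\ \max\{0,\ \|a\|_2^2-\zeta^2/s\}.$$
Splitting according to $\mathcal E$, and using $\kappa\sqrt s-\zeta\ge r\sqrt s/24$, gives
$$\mathrm E\{\widehat R_n(\beta_1+a)-\widehat R_n(\beta_1)\}\ge\frac{h'(0)}4V(a)-\frac{\zeta h_s^+}s.$$
By Lemma 1, with probability at least $1-1/p$, the empirical difference is within $C\zeta\sqrt{\log p/n}$ of its mean for all such $a$. The penalty changes by at least $\lambda(\zeta-2\|a_U\|_1)$. By the lower bound on $\lambda$, the objective therefore changes by at least
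$$\frac{h'(0)}4V(a)+\frac34\lambda\zeta-2\lambda\|a_U\|_1. \tag{6}$$

If $\|a_U\|_1<3\zeta/8$, then (6) is positive. Otherwise
$$\|a\|_2^2\ge\frac{9\zeta^2}{64|U|}\ge\frac{9\zeta^2}{8s},$$
so $V(a)\ge\zeta^2/(8s)$. Then (6) is positive provided that $\lambda<h'(0)\zeta/(64s)$.

The minimum of the objective over $\{\|\beta-\beta_1\|_1\le\zeta\}$ is thus attained in the interior of that set. The set lies in the interior of the feasible ball, at distance at least $\kappa-\zeta\ge r/24$ from $\beta_0$. ∎

#### Part (b)

Put $\phi_i(t)=-t\psi(\varepsilon_i-t)$. Since $|t|\le|\varepsilon_i-t|+|\varepsilon_i|$ and $x\psi'(x)$ is bounded, this function is $C(1+|\varepsilon_i|)$-Lipschitz. Also $|\phi_i(t)|\le C|t|$ and $\mathrm E\phi_i(t)=th(t)$.

Apply Lemma 1 at the $O(\log p)$ dyadic radii needed to cover $[\lambda,2r\sqrt p]$. With high probability, the deviation in that lemma is at most $\lambda\|a\|_1/2$ whenever $\lambda\le\|a\|_1\le2r\sqrt p$.

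Let $\check\beta$ be stationary, and write $\Delta=\check\beta-\beta_0$ and $\rho=\|\Delta\|_2\le3r/2$. We may assume $\|\Delta\|_1\ge\lambda$, since otherwise there is nothing to prove. Let $T=X^T\Delta$ for an independent copy $X$. Taking $\beta'=\beta_0$ in the definition of stationarity gives
$$0\le\mathrm E[Th(T)]\le\tfrac32\lambda\|\Delta_{S_0}\|_1-\tfrac12\lambda\|\Delta_{S_0^c}\|_1\le\tfrac32\lambda\sqrt s\,\rho. \tag{7}$$
Hence $\|\Delta\|_1\le4\sqrt s\rho$, and $|T|\le z:=4M\sqrt s\rho\le6Mr\sqrt s$.

By Assumption 2(b), $h(x)\ge c_1x$ on $[0,1]$ for some $c_1>0$. Suppose that $z>1$. Since $h_s^-\le h(1)$, we have $h(x)/x\ge c\,h_s^-/z$ on $(0,z]$. Then (7) and $\mathrm ET^2=\rho^2$ give $c\,h_s^-\le6M\lambda s$. This contradicts the upper bound on $\lambda$ when its constant is small. So $z\le1$, and (7) gives $c_1\rho^2\le\frac32\lambda\sqrt s\rho$. ∎

### C. Proof of Theorem 2

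*Step 1: the size of the dictionary.* Fix a support of size $k$ for $a$. The vector $(Q_\theta(X_i^Ta))_i$ is determined by which of the inequalities
$$\pm X_i^Ta-\theta\ge l/n,\qquad 1\le i,l\le n,$$
hold. These define $2n^2$ half-spaces in $\mathbb R^{k+1}$, which produce at most $(2n^2+1)^{k+1}$ membership patterns. Since $n\le p$, we get $|\mathcal W_k|\le p^{7k}$ for $p\ge3$.

*Step 2: a consequence of feasibility.* Condition on $\mathbf X$. For $w\in\mathcal W_k$, consider the sums
$$\sum_iw_i\operatorname{sign}(\varepsilon_i)\qquad\text{and}\qquad\sum_iw_i\operatorname{sign}(\varepsilon_i+w_i).$$
The first has mean zero. By symmetry, Assumption 3(a) and $|w_i|\le1$, the second has mean at least $c_0\|w\|_2^2$. By Hoeffding's inequality, each differs from its mean by more than $4\|w\|_2\sqrt{k\log p}$ with probability at most $2p^{-8k}$. By Step 1, with high probability no such deviation occurs for any $k$ and $w$. We work on this event, on which $\beta_0$ satisfies (3).

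Put $\Delta=\beta_0-\widehat\beta^{\rm sign}$, $\rho=\|\Delta\|_2$ and $T_i=X_i^T\Delta$. The residuals are $\varepsilon_i+T_i$. If $w_iT_i\ge w_i^2$, monotonicity gives
$$w_i\operatorname{sign}(\varepsilon_i+T_i)\ge w_i\operatorname{sign}(\varepsilon_i+w_i).$$
When this holds for all $i$, condition (3) implies $c_0\|w\|_2^2\le8\|w\|_2\sqrt{k\log p}$. That is,
$$w\in\mathcal W_k\ \text{ and }\ w_iT_i\ge w_i^2\text{ for all }i\quad\Longrightarrow\quad\|w\|_2^2\le Ck\log p. \tag{8}$$

*Step 3: small entries of $T$.* Apply (8) with $w_i=Q_0(T_i)$ and $k=2s$. The rounding error is at most $1/n$ in each entry, so
$$\sum_i\min(T_i^2,1)\le Cs\log p. \tag{9}$$

*Step 4: large entries of $T$.* Fix $t$ with $1\le t\le M\|\Delta\|_1/3$, and put
$$k=\big\lceil2M^2\|\Delta\|_1^2\log(4n)/t^2\big\rceil.$$
Consider a random vector equal to $\|\Delta\|_1\operatorname{sign}(\Delta_j)e_j$ with probability $|\Delta_j|/\|\Delta\|_1$, where $e_j$ is the $j$th basis vector. Average $k$ independent copies. By Hoeffding's inequality and a union bound over the rows, some realization $a$ satisfies
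$$\max_i|X_i^Ta-T_i|\le t,\qquad\|a\|_0\le\min(k,2s).$$

Take $w_i=Q_t(X_i^Ta)$. If $w_i\ne0$, then $T_i$ has the same sign as $w_i$, and $|T_i|\ge|X_i^Ta|-t\ge|w_i|$. So (8) applies. Moreover, $|w_i|=1$ whenever $|T_i|\ge3t$. Using $\|\Delta\|_1^2\le2s\rho^2$, we conclude that
$$t^2\,\#\{i:|T_i|\ge3t\}\le Cs\rho^2\log^2p. \tag{10}$$

*Step 5: summing over scales.* Let $t_0=\max(1,\rho/6)$. If $|T_i|<3t_0$, then $T_i^2\le9\min(T_i^2,1)+\rho^2/4$. Since $|T_i|\le M\sqrt{2s}\rho$, the remaining entries lie in at most $C\log p$ ranges $[3t,6t)$ with $t=2^jt_0$. Combining (9), (10) and Lemma 2 gives
$$\frac34\rho^2\le\frac1n\sum_iT_i^2\le\frac{Cs\log p}n+\frac{\rho^2}4+\frac{Cs\log^3p}n\rho^2.$$
By the sample size condition, the last term is at most $\rho^2/4$. Hence $\rho^2\le Cs\log p/n$. ∎

### D. Proof of Theorem 3

Take $C_1\ge4$, so that $\tau\ge4$. By Assumption 3(b) and Chebyshev's inequality,
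$$\sum_i\psi_\tau(\varepsilon_i)^2\le2Kn\tau^{2-\alpha}$$
except with probability at most $\tau^\alpha/(Kn)$. This tends to zero because $n\ge Cs\log^4p$.

Given the $|\varepsilon_i|$ and $\mathbf X$, the signs of the errors are independent and symmetric. With $C_2=4M\sqrt{2K}$, Hoeffding's inequality gives, with high probability,
$$\Big\|\frac1n\sum_i\psi_\tau(\varepsilon_i)X_i\Big\|_\infty\le\frac\lambda2.$$
Let $I=\{i:|\varepsilon_i|\le1\}$. With high probability $|I|\ge c_0n/2$. Since $I$ is independent of $\mathbf X$, Lemma 2 applies to the rows in $I$.

Let $\Delta$ lie on the segment from $0$ to $\widehat\beta^{\rm H}-\beta_0$. By convexity, the objective at $\beta_0+\Delta$ is at most its value at $\beta_0$. Suppose that $\|\mathbf X\Delta\|_\infty\le\tau/2$. The loss is then quadratic on the rows in $I$. On the other rows we bound it below by its tangent. This gives
$$0\ge\frac1{2n}\sum_{i\in I}(X_i^T\Delta)^2+\frac\lambda2\|\Delta_{S_0^c}\|_1-\frac{3\lambda}2\|\Delta_{S_0}\|_1.$$
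Thus $\Delta$ lies in the cone of Lemma 2, and
$$\|\Delta\|_2\le C_3\lambda\sqrt s,\qquad\|\Delta\|_1\le4C_3\lambda s, \tag{11}$$
where $C_3$ depends only on $c_0$.

It remains to check the supposition at the endpoint of the segment. If $\tau=C_1B$, feasibility gives $\|\mathbf X\Delta\|_\infty\le2B\le\tau/2$. Otherwise $\tau^\alpha\ge C_1^\alpha s^2\log p/n$. Whenever the supposition holds, (11) then improves it to
$$\|\mathbf X\Delta\|_\infty\le4MC_3\lambda s\le4MC_2C_3C_1^{-\alpha/2}\tau\le\tau/4,$$
for $C_1$ large. By continuity, the supposition holds along the whole segment.

In both cases (11) applies to $\widehat\beta^{\rm H}-\beta_0$. Finally, $\lambda\sqrt s\le C\mathcal R(n/\log p)$. ∎

### E. Proof of Theorem 4

*Step 1: the models.* The hypotheses give $12s\le N\le s^2$, so $s\ge12$. Put
$$\tau=\min\{B,\ \sqrt s,\ (s^2/N)^{1/\alpha}\}\ge1,\qquad d_0=\max\{\sqrt{N\tau^\alpha},\ \tau\sqrt s\}.$$
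Let $d$ be the smallest even integer that is at least $d_0$. Then $\sqrt{6s}\le d\le\min(s,2d_0)$ and $\tau\le d$. Set
$$q=\frac{3s}{d(d+2)}\le\frac12.$$

Under $P_S$, one observation is generated as follows.

1. Draw $Z\sim\mathrm{Bernoulli}(q)$. If $Z=0$, set $W=0$. If $Z=1$, draw $W$ uniformly from $\{-d,-d+2,\dots,d\}$.
2. Draw $X_S$ uniformly from the sign vectors with sum $W$. Let the other coordinates be independent random signs.
3. Put $\beta_S=(\tau/d)1_S$, so that $Y=\tau W/d+\varepsilon$.

The design is centered by symmetry, and $\mathrm EW^2=qd(d+2)/3=s$. Since the coordinates in $S$ are exchangeable signs, they are uncorrelated. Hence $\mathrm E[XX^T]=I_p$. Also $|X^T\beta_S|\le\tau\le B$.

Write $\rho=\|\beta_S\|_2=\tau\sqrt s/d\le1$. If $\tau=\sqrt s$, then $d=s$ and $\rho=1$. Otherwise $\tau=\tau(N)$, and we use $d\le2d_0$. In both cases
$$\rho\ge\tfrac12\min\{1,\mathcal R(N)\}. \tag{12}$$

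*Step 2: the noise hides the rows with $Z=1$.* Let $g_1$ be the density of $Y$ given $Z=1$. The marginal density $g=(1-q)f+qg_1\ge f/2$ does not depend on $S$.

The density $g_1$ is an average of $d+1$ translates of $f$ with spacing $2\tau/d$. Comparing the sum with an integral gives
$$\|g_1\|_\infty\le\frac{C(1+d/\tau)}{d+1}\le\frac C\tau.$$
For $|y|\le2\tau$ we have $f(y)\ge c\tau^{-1-\alpha}$. For $|y|>2\tau$, Assumption 3(c) gives $g_1(y)\le Cf(y)$. So $g_1/f\le C\tau^\alpha$ everywhere, and
$$\mathrm E\big[\Pr(Z=1\mid Y)^2\big]=q^2\int\frac{g_1^2}g\le Cq^2\tau^\alpha. \tag{13}$$

*Step 3: conditional moments.* For $T\subseteq S$ with $|T|=k$, write $\chi_T(X)=\prod_{j\in T}X_j$ and $b_k(W)=\mathrm E[\chi_T\mid W]$. We claim that
$$|b_k(0)|\le\frac2s,\qquad|b_k(W)|\le\frac{2d}s\qquad(1\le k\le s-1,\ |W|\le d). \tag{14}$$

When $W=0$, we have $\prod_{j\in S}(1+zX_j)=(1-z^2)^{s/2}$. So $b_k(0)=0$ for odd $k$, and
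$$|b_{2j}(0)|=\binom{s/2}j\Big/\binom s{2j}\le\binom{s/2}j^{-1}\le\frac2s\qquad(1\le j<s/2).$$

For the second bound, note that $W$ determines $\chi_S$. Hence $|b_k|=|b_{s-k}|$, and we may assume $k\le s/2$. Condition on $W$ and on $k-1$ coordinates in $T$. The conditional mean of the last coordinate is the average of the $s-k+1$ unrevealed coordinates in $S$. Given $W$, this is the mean of a sample drawn without replacement. Its second moment is at most $(W/s)^2+2/s\le4d^2/s^2$. The Cauchy–Schwarz inequality proves (14).

*Step 4: correlations between the models.* Under $P_0$, let $X$ be uniform on $\{\pm1\}^p$, and let $Y$ be independent of $X$ with density $g$. Expanding the conditional law of $X$ given $Y$ in the Walsh basis yields
$$L_S(x,y):=\frac{dP_S}{dP_0}(x,y)=1+\sum_{\emptyset\ne T\subseteq S}\gamma_{|T|}(y)\chi_T(x),\qquad\gamma_k(Y)=\mathrm E[b_k(W)\mid Y].$$
By (14), for $1\le k\le s-1$,
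$$|\gamma_k(Y)|\le\frac2s+\frac{2d}s\Pr(Z=1\mid Y).$$
Since $qd/s\le3/d$, (13) gives $\mathrm E\gamma_k(Y)^2\le C\tau^\alpha/d^2\le C/N$. For $k=s$ we use $\gamma_s^2\le1\le(2^s-1)/N$.

With $J=|S\cap S'|$, orthogonality now gives
$$0\le\mathrm E_0[(L_S-1)(L_{S'}-1)]=\sum_{k=1}^J\binom Jk\mathrm E\gamma_k(Y)^2\le(2^J-1)\eta, \tag{15}$$
where $\eta=C_4/N$ and $C_4$ depends only on $\alpha$ and $K$. Choose $C_0\ge4C_4$, so that
$$4\cdot2^mn\eta\le1. \tag{16}$$
If $S'$ is uniform, then for every fixed $S$,
$$\Pr(J\ge j)\le\mathrm E\binom Jj\le\frac{(s^2/p)^j}{j!}. \tag{17}$$

*Step 5: one query.* Fix a query $\phi$, and put $v_0=\mathrm E_0\phi$, $v_S=\mathrm E_S\phi$ and $\delta_S=|v_S-v_0|$. Call $S$ *exposed* if $v_0$ is not a valid answer for $P_S$. For such $S$, both $\delta_S$ and $v_S(1-v_S)$ are smaller than $n\delta_S^2$. Therefore
$$\operatorname{Var}_0\phi\le v_0(1-v_0)\le v_S(1-v_S)+\delta_S\le2n\delta_S^2.$$

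Let $\pi$ be the fraction of exposed sets. If $\operatorname{Var}_0\phi=0$, then $\pi=0$ by absolute continuity. Otherwise, average the identity
$$v_S-v_0=\mathrm E_0[(\phi-v_0)(L_S-1)]$$
over exposed $S$, with signs chosen to make each term positive. The Cauchy–Schwarz inequality and (15) give
$$\frac{\pi^2}{2n}\le\eta\,\mathrm E_{S,S'}\big[2^J1\{S,S'\text{ exposed}\}\big]\le\eta\big(2^m\pi^2+\pi\,\mathrm E[2^J1\{J>m\}]\big).$$
By (17), the last expectation is at most $(2s^2/p)^{m+1}$. Using (16) and $p\ge s^3$, we obtain
$$\pi\le2(s^2/p)^{m+1}\le\frac2s\,p^{-m/3}. \tag{18}$$

*Step 6: proof of (a).* Let the oracle for $P_S$ return $v_0$ when this is valid, and $v_S$ otherwise. Fix the random seed of the algorithm, and run it with the answer $v_0$ to every query. This fixes at most $p^{m/3}$ queries and an output $\widehat\beta$, none of which depends on $S$. By (18), the run under $P_S$ is identical for all but a fraction $2/s$ of the sets $S$.

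If $S$ and $S'$ are disjoint, then $\|\beta_S-\beta_{S'}\|_2=\sqrt2\rho$. So the sets $S$ with $\|\widehat\beta-\beta_S\|_2<\rho/2$ intersect pairwise. By (17), they form a fraction at most $s^2/p\le1/s$.

Averaging over the seed, there is a set $S$ for which the error is at least $\rho/2$ with probability at least $1-3/s$. Now apply (12).

*Step 7: proof of (b).* Let $D=\lfloor\frac14\log_2p\rfloor$. The Hoeffding decomposition of the likelihood ratio of the sample is
$$\frac{d\bar P}{dP_0^{\otimes n}}=\sum_{I\subseteq\{1,\dots,n\}}\mathrm E_S\prod_{i\in I}\{L_S(X_i,Y_i)-1\},$$
where $\mathrm E_S$ now denotes the average over $S$. The centered statistic $F$ is orthogonal to all terms except those with $1\le|I|\le D$. By (15) and $n\eta\le1$, the sum of those terms has squared norm at most
$$\sum_{j=1}^D\binom nj\eta^j\,\mathrm E(2^J-1)^j\le(e-1)\big(\mathrm E2^{JD}-1\big).$$
By (17), $\mathrm E2^{JD}\le\exp(2^Ds^2/p)$, and $2^Ds^2/p\le p^{-1/12}\le1$. The squared norm is therefore at most $(e-1)^2p^{-1/12}$. The Cauchy–Schwarz inequality completes the proof. ∎
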